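\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem*}{\bfseries Theorem}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{assumption}{\bfseries Assumption}

\providecommand{\iprod}[2]{\left\langle #1,\,#2 \right\rangle}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\M{\mathsf{M}}
\def\g{\mathfrak{g}}

\begin{document}

\title{A Short Proof of the Byzantine Fault-Tolerance of D-SGD with Comparative Gradient Elimination (CGE)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Gupta, Liu and Vaidya on distributed stochastic gradient descent (D-SGD) with the comparative gradient elimination (CGE) filter. The theorem asserts linear convergence, up to an explicit error term, when at most $f$ out of $n$ agents are Byzantine faulty. We give a short, self-contained proof based on matching each retained gradient with a non-faulty gradient of no smaller norm. For $f=0$ and every $f\geq 3$, we obtain the theorem with exactly its original hypotheses and constants. For $f=1$ and $f=2$, we show that the original statement is \emph{false} for all large $n$. Our argument also gives a corrected error term that is valid for every $f$, with the same fault threshold, step-sizes and rate. It is smaller than the original term whenever $f\geq 4$.
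\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed learning, a server trains a model using gradients reported by many agents. If the server simply adds up the reports, one Byzantine faulty agent~\cite{lamport} can steer the model anywhere~\cite{blanchard}. Gupta, Liu and Vaidya~\cite{glv} studied an inexpensive defense, {\em comparative gradient elimination} (CGE), in which the server ignores the longest reports. Our subject is the proof of their convergence theorem.

{\bf The learning problem:} A trusted server communicates in synchronous rounds with $n$ agents. A fixed, unknown set of at most $f$ agents is faulty. The others draw independent samples from a distribution $\D$. Given a loss function $\ell$, the server seeks the minimizer $w^*$ of
\begin{align*}
Q(w)=\E_{z\sim\D}\,\ell(w,z),\qquad w\in\R^d.
\end{align*}

{\bf The difficulty:} Whether a non-faulty gradient passes the filter depends on its own noise. The gradients that pass are therefore biased, even though each was unbiased when it was sent. The proof in~\cite{glv} overlooks this point. In computing the expectation of its quantity $\phi_t$, it replaces gradients by their means inside a sum over the random set $\H^t$ of retained non-faulty agents.

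{\bf The matching argument:} We index the $n-f$ retained gradients by a {\em fixed} set of $n-f$ non-faulty agents, so that each retained gradient is no longer than that of its agent. We then subtract from each term the noise of its agent. The total subtracted has mean zero, and noise remains in at most $f$ terms. The Cauchy--Schwarz inequality bounds what remains.

\subsection{Summary of contributions}

\begin{itemize}
\setlength{\itemsep}{0.3em}
\item {\bf A short proof:} We prove the result below, which is stated precisely in Section~\ref{sec:ft}. The proof consists of the matching and three displayed estimates, and imports no result on order statistics. Only the original constant at $f=3$ needs an extra paragraph.

\smallskip
\noindent\fbox{\begin{minipage}{0.42\textwidth}
\begin{theorem*}[Informal]
Let $Q$ be $\lambda$-strongly convex and $\mu$-smooth, let the gradient noise have variance at most $\sigma^2$, and let $f/n<\lambda/(2\lambda+\mu)$. With a small constant step-size, D-SGD with CGE converges linearly in mean square to within $\mathcal{O}(\sigma)$ of $w^*$. Unless $f\in\{1,2\}$, all the constants of~\cite[Theorem~1]{glv} are valid.
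\end{theorem*}
\end{minipage}}
\smallskip

\item {\bf A necessary correction:} The exception cannot be removed. In Section~\ref{sec:counter} we give counterexamples to the original bound for $f=1$ and $f=2$. In these two cases our proof gives the theorem with its error term enlarged by a factor of at most $4/f$, and nothing else changed.
\end{itemize}

\subsection{Comparisons with Related Work}

\begin{itemize}
\setlength{\itemsep}{0.3em}
\item {\bf The original proof:} From~\cite{glv} we keep the expansion of the squared distance, the use of $\lambda$ for retained non-faulty gradients and of $\mu$ for the others, and the final application of $2uv\leq u^2+v^2$. That proof compares every retained faulty gradient with the longest non-faulty one. It then bounds the mean and the variance of a gradient's norm, in order to apply an inequality of Arnold and Groeneveld~\cite{arnold} on expected maxima. The matching makes these steps unnecessary and closes the gap described above.

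\item {\bf Other analyses of norm-based filters:} The closest argument we know is that of Gupta, Doan and Vaidya~\cite{gdv}. They write the retained sum as the full non-faulty sum, plus the retained faulty terms, minus equally many eliminated non-faulty terms. Our matching is a term-by-term form of their decomposition. They also obtain an error of order $\sigma^2 f/(n-f)$, under the condition $f/(n-f)\leq\lambda/(3\mu)$. Liu, Gupta and Vaidya~\cite{lgv} allow heterogeneous costs and stragglers. Zhou et al.~\cite{zhou}, following Ghosh et al.~\cite{ghosh}, bound the deviation of the filter's output deterministically. For strongly convex costs and no stragglers, \cite{lgv} and~\cite{zhou} require $f/n<\lambda/(\lambda+2\mu)$. All these conditions are more restrictive than that of~\cite{glv} when $\mu>\lambda$, so these results do not imply its theorem.

\item {\bf Bounds on the noise:} Applying Cauchy--Schwarz to a sum over a data-dependent subset is standard in robust aggregation; see, e.g.,~\cite{allouah}. For $f=3$ we apply it to the probability of attaining a high rank. This is the classical method of Gumbel~\cite{gumbel} and of Hartley and David~\cite{hartley}. Sums of top order statistics have also been studied under the name {\em selection differential}~\cite{nagaraja}. We prove the two estimates we need, and claim no novelty for them.
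\end{itemize}

\section{The Algorithm}
\label{sec:algo}

We recall the algorithm of~\cite{glv} and then state its guarantee. The server fixes a step-size $\eta$ and an arbitrary $w^0\in\R^d$. Iteration $t\geq0$ has two steps.

\smallskip
\noindent$\diamond$ {\bf Step S1:} Every agent $i$ receives $w^t$ and returns a vector $g_i^t$. A non-faulty agent returns the average of $\nabla\ell(w^t,z)$ over $k$ fresh independent samples $z\sim\D$. The faulty agents may return anything, possibly after seeing all the other reports.

\smallskip
\noindent$\diamond$ {\bf Step S2 (CGE):} The server keeps a set $\K^t$ of $n-f$ agents whose reports have the smallest Euclidean norms, breaking ties arbitrarily, and sets
\begin{align*}
w^{t+1}=w^t-\eta\,\g^t,\qquad \g^t=\sum_{i\in\K^t}g_i^t.
\end{align*}
An agent that has fallen silent is counted among the $f$ eliminated ones.

\subsection{Fault-Tolerance Property}
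\label{sec:ft}

As in~\cite{glv}, conditionally on the past, the non-faulty gradients of iteration $t$ are i.i.d.\ with mean $\nabla Q(w^t)$. The three assumptions below are also those of~\cite{glv}.

\begin{assumption}[Bounded variance]
\label{asp:var}
Conditionally on the past, $\E\norm{g_i^t-\nabla Q(w^t)}^2\leq\sigma^2$ for every $t$ and every non-faulty agent $i$.
\end{assumption}

\begin{assumption}[Lipschitz smoothness]
\label{asp:lip}
For some $\mu>0$ and all $w,w'\in\R^d$,
\[\norm{\nabla Q(w)-\nabla Q(w')}\leq\mu\norm{w-w'}.\]
\end{assumption}

\begin{assumption}[Strong convexity]
\label{asp:cvx}
For some $\lambda>0$ and all $w,w'\in\R^d$,
\[\iprod{w-w'}{\nabla Q(w)-\nabla Q(w')}\geq\lambda\norm{w-w'}^2.\]
\end{assumption}

Throughout, we write
\begin{align*}
h=n-f,\quad a=(h-f)\lambda-f\mu,\quad \overline{\eta}=\frac{2a}{n^2+h^2\mu^2}.
\end{align*}
In terms of the {\em fault-tolerance margin} $\alpha=\frac{\lambda}{2\lambda+\mu}-\frac fn$ of~\cite{glv}, we have $a=n(2\lambda+\mu)\alpha$. Hence $\overline\eta$ is the step-size bound of that paper.

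\begin{theorem}
\label{thm:conv}
Let Assumptions~\ref{asp:var}--\ref{asp:cvx} hold, let $\alpha>0$, and let $0<\eta<\overline\eta$. Then
\begin{align}
\rho=1-(n^2+h^2\mu^2)\,\eta\,(\overline\eta-\eta)\in(0,1),
\label{eqn:rho}
\end{align}
and, for every $t\geq1$,
\begin{align}
\E\norm{w^t-w^*}^2\leq\rho^t\norm{w^0-w^*}^2+\frac{1-\rho^t}{1-\rho}\,\M^2,
\label{eqn:rate}
\end{align}
where $\M^2=\left(C^2/n^2+\eta^2h^2\right)\sigma^2$ and $C$ is either of the following:
\begin{enumerate}
\item[(i)] $C=2\sqrt{fh}$, for any $f$;
\item[(ii)] $C=f\left(1+\sqrt{h-1}\right)$, for any $f\notin\{1,2\}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:proof}. Theorem~1 of~\cite{glv} is precisely case~(ii), asserted for all $f$. Since $\sqrt h\leq1+\sqrt{h-1}$, for $f\geq1$ the value of $C^2$ in~(i) is at most $4/f$ times the value in~(ii). Thus~(i) strengthens the original theorem for $f\geq4$ and repairs it for $f\in\{1,2\}$.

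By Markov's inequality, case~(i) also gives the probabilistic guarantee announced in~\cite{glv}, for every $f$ and every $\epsilon>0$:
\begin{align*}
\liminf_{t\to\infty}\Pr\left(\norm{w^t-w^*}^2\leq\epsilon\right)\geq1-\frac{\M^2}{\epsilon\,(1-\rho)}.
\end{align*}

\section{Counterexamples}
\label{sec:counter}

This section shows why case~(ii) must exclude $f=1$ and $f=2$. It is not used in the proof of Theorem~\ref{thm:conv}. For $f\geq1$, let $\theta_f=1-e^{-f}f^f/f!$.

\begin{theorem}
\label{thm:lower}
Fix $f\geq1$ and $0<c<4f\theta_f^2$. For all sufficiently large $n$, there is an instance satisfying Assumptions~\ref{asp:var}--\ref{asp:cvx}, $\alpha>0$ and $0<\eta<\overline\eta$, in which~\eqref{eqn:rate} fails at $t=1$ whenever $C^2\leq ch$.
\end{theorem}

The original constant satisfies $C^2/h\to f^2$ as $n\to\infty$, whereas
\begin{align*}
4\theta_1^2&=4(1-e^{-1})^2>1.59>1^2,\\
8\theta_2^2&=8(1-2e^{-2})^2>4.25>2^2.
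\end{align*}
Therefore~\cite[Theorem~1]{glv} is false for $f=1$ and for $f=2$. Moreover, $\theta_f\to1$ as $f\to\infty$, so no number below $2$ can replace the factor $2$ in case~(i) for all $f$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=k=1$ and $p=f/h$. Let $z$ be Bernoulli with mean $p$, and let $\ell(w,z)=\frac12(w+z-p)^2$. Then $w^*=0$, $\lambda=\mu=1$ and $\sigma^2=p(1-p)$. There are $f$ faulty agents, each of which always sends the constant $-(1-p)$. With $\kappa=f\theta_f$, choose
\begin{align*}
\eta=h^{-7/4},\qquad w^0=x=2\kappa h^{-1/4}.
\end{align*}
For large $h$ we have $\alpha>0$, $\eta<\overline\eta\sim1/h$, and
\[|x-p|<1-p<x+1-p.\]
So the faulty reports are longer than those of agents that sample $0$, and shorter than those of agents that sample $1$. If $B$ non-faulty agents sample $1$, the filter eliminates $J=\min\{B,f\}$ of them and keeps $J$ faulty reports in their place. Consequently,
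\begin{align*}
\E\,\g^0=hx-b,\qquad\text{where } b=(x+2-2p)\,\E J.
\end{align*}
As $h\to\infty$, $B$ converges in distribution to a Poisson variable of mean $f$. Hence
\begin{align*}
\E J\to f-e^{-f}\sum_{j=0}^{f-1}(f-j)\frac{f^j}{j!}=f-\frac{e^{-f}f^f}{(f-1)!}=\kappa,
\end{align*}
because the sum telescopes. Thus $b\to2\kappa$.

In this instance $\rho=1-2\eta(h-2f)+\eta^2(n^2+h^2)$. From $\E|w^1|^2\geq(\E w^1)^2=(x-\eta(hx-b))^2$ we get
\begin{align}
\E|w^1|^2-\rho x^2\geq{}&2\eta x\,(b-2fx)\nonumber\\
&+(\eta x)^2\left((h-b/x)^2-n^2-h^2\right).
\label{eqn:excess}
\end{align}
Here $\eta x=2\kappa/h^2$, $x\to0$ and $b/x=o(h)$. So $h^2$ times the right side of~\eqref{eqn:excess} tends to $8\kappa^2-4\kappa^2=4\kappa^2$. On the other hand, if $C^2\leq ch$, then
\begin{align*}
h^2\M^2\leq\left(ch^2/n^2+h^{-1/2}\right)h\sigma^2\to cf<4\kappa^2.
\end{align*}
Hence $\E|w^1|^2>\rho x^2+\M^2$ for all large $h$.
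\end{proof}

For a numerical instance of the same problem, take $f=1$, $h=10^4$, $\eta=10^{-7}$ and $w^0=0.1$. Then $b\approx1.3274$ and the right side of~\eqref{eqn:excess} exceeds $1.25\cdot10^{-8}$. The value of $\M^2$ in~\cite{glv} is below $1.03\cdot10^{-8}$.

\section{Summary}

Matching the retained gradients with a fixed set of non-faulty agents reduces the analysis of CGE to a bound on the sum of the $f$ largest noise norms. This gives a short proof of the theorem of Gupta, Liu and Vaidya for every $f$ other than $1$ and $2$, the two values for which it is false as stated. With $C=2\sqrt{f(n-f)}$, the theorem holds for all $f$.

\section{Appendix: Proof of Theorem~\ref{thm:conv}}
\label{app:proof}

We first bound the noise, and then prove the two assertions of the theorem in turn.

\subsection{An Observation and a Lemma}

Assumptions~\ref{asp:lip} and~\ref{asp:cvx} force $\lambda\leq\mu$. Hence $0<a\leq(h-2f)\mu$, and in particular $h>2f$.

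\begin{lemma}
\label{lem:top}
Let $Y_1,\ldots,Y_h$ be i.i.d.\ and non-negative with $\E Y_i^2\leq\sigma^2$, and let $T$ be the sum of the $f$ largest. Then $2\,\E T\leq C\sigma$ in both cases of Theorem~\ref{thm:conv}.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $T^2\leq f\sum_iY_i^2$, so $\E T\leq\sqrt{fh}\,\sigma$. This is case~(i). It implies case~(ii) for $f=0$ and $f\geq4$, since then $2\sqrt{fh}\leq f\sqrt h\leq f(1+\sqrt{h-1})$.

Only case~(ii) with $f=3$ remains, and there $N=h-1\geq6$. Add $N$ further independent copies of $Y_1$, and rank all $2h-1$ variables, breaking ties by i.i.d.\ uniform labels. Let $A$ and $A'$ count the original and the added variables that rank above $Y_1$. Given $Y_1$ and its label, $A$ and $A'$ are i.i.d.; let $q$ be the conditional probability that $A\leq2$. By symmetry and Cauchy--Schwarz,
\begin{align*}
(\E T)^2=h^2\left(\E[Y_1q]\right)^2&\leq h^2\sigma^2\,\E q^2\\
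&=h^2\sigma^2\Pr(A\leq2,\ A'\leq2).
\end{align*}
The last event requires $A+A'\leq3$ or $A=A'=2$. The ranking is uniformly random, so $A+A'$ is uniform on $\{0,\ldots,2h-2\}$. Given $A+A'=4$, the split $(2,2)$ is no likelier than $(1,3)$ and $(3,1)$ together, because $\binom N2^2\leq2N\binom N3$ for $N\geq5$. The event therefore has probability at most $(4+\frac12)/(2h-1)$, and
\begin{align*}
(2\,\E T)^2\leq\frac{18h^2\sigma^2}{2h-1}\leq9(h+1)\sigma^2\leq9\left(1+\sqrt{h-1}\right)^2\sigma^2,
\end{align*}
as required.
\end{proof}

\subsection{Proof of~\eqref{eqn:rho} in Theorem~\ref{thm:conv}}

We have $\rho<1$ because $0<\eta<\overline\eta$. Since $a\leq h\mu$,
\begin{align*}
\rho=1-2\eta a+\eta^2h^2\mu^2+\eta^2n^2\geq(1-\eta h\mu)^2+\eta^2n^2>0.
\end{align*}

\subsection{Proof of~\eqref{eqn:rate} in Theorem~\ref{thm:conv}}

Fix a set $\H$ of $h$ non-faulty agents. Consider one iteration, condition on the past, and drop the superscript $t$. Put $x=w-w^*$. As $\nabla Q(w^*)=0$, we have $\iprod{x}{\nabla Q(w)}\geq\lambda\norm{x}^2$ and $\norm{\nabla Q(w)}\leq\mu\norm{x}$. For $i\in\H$, let $e_i=g_i-\nabla Q(w)$, which has mean zero. Let $T$ be the sum of the $f$ largest of the norms $\norm{e_i}$.

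{\bf The matching:} Since $|\K|=|\H|$, we can match the agents of $\H\setminus\K$ one-to-one with those of $\K\setminus\H$. For $i\in\H$, let $v_i=g_i$ if $i$ is kept, and otherwise let $v_i$ be the report of its partner. A kept report is never longer than an eliminated one, so
\begin{align*}
\g=\sum_{i\in\H}v_i,\qquad\norm{v_i}\leq\norm{g_i}.
\end{align*}

{\bf The size of the step:} It follows that
\begin{align}
\E\norm{\g}^2\leq h\sum_{i\in\H}\E\norm{g_i}^2\leq h^2\left(\mu^2\norm{x}^2+\sigma^2\right).
\label{eqn:size}
\end{align}

{\bf The direction of the step:} If $i\in\H$ is kept, then $v_i-e_i=\nabla Q(w)$, so $\iprod{x}{v_i-e_i}\geq\lambda\norm{x}^2$. For the at most $f$ other agents of $\H$, we have $\norm{v_i-e_i}\leq\norm{g_i}+\norm{e_i}\leq\mu\norm{x}+2\norm{e_i}$, so $\iprod{x}{v_i-e_i}\geq-\mu\norm{x}^2-2\norm{x}\norm{e_i}$. Summing over the fixed set $\H$ gives
\begin{align}
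\E\iprod{x}{\g}=\E\sum_{i\in\H}\iprod{x}{v_i-e_i}\geq a\norm{x}^2-2\norm{x}\,\E T.
\label{eqn:direction}
\end{align}

{\bf The recursion:} By~\eqref{eqn:size},~\eqref{eqn:direction} and Lemma~\ref{lem:top},
\begin{align*}
\E\norm{x-\eta\g}^2&\leq\left(1-2\eta a+\eta^2h^2\mu^2\right)\norm{x}^2\\
&\qquad+2\eta C\sigma\norm{x}+\eta^2h^2\sigma^2\\
&\leq\rho\norm{x}^2+\M^2,
\end{align*}
where the last step uses $2\eta C\sigma\norm{x}\leq\eta^2n^2\norm{x}^2+C^2\sigma^2/n^2$. Averaging over the past yields $\E\norm{w^{t+1}-w^*}^2\leq\rho\,\E\norm{w^t-w^*}^2+\M^2$, and iterating this inequality proves~\eqref{eqn:rate}. \hfill$\square$

\end{document}
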